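# A Short Proof of the Convergence Guarantee for Robust Subspace Tracking with Missing Data and Outliers

Claude

*Autonomous unpublished manuscript*

## I. Statement of Theorem 1

The main theorem of Thanh, Dung, Trung and Abed-Meraim [1] says that PETRELS-ADMM converges to the stationary points of its expected loss. Their proof follows Mairal et al. [2]: it shows that the surrogate values converge, and then closes the gap between surrogate and loss. We reverse this order. The expected loss plus a multiple of the trace of the surrogate's inverse Hessian is a supermartingale, so the loss converges first. The gap then closes by a squeeze. No strong convexity, Donsker theorem or smoothness of the loss is needed.

### A. Setting

We take the algorithm in the form analyzed in the supplement of [1], to which all section and equation numbers of [1] refer. An observation $z=(\mathbf P,\mathbf x)$ consists of a diagonal $0/1$ mask and a vector in $\mathbb R^n$. For $\mathbf U\in\mathbb R^{n\times r}$ and $\rho>0$, put

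$$q(\mathbf U;\mathbf w,\mathbf s,z)=c(\mathbf P)\big(\|\mathbf P(\mathbf U\mathbf w+\mathbf s-\mathbf x)\|^2+\rho\|\mathbf s\|_1\big),\qquad \ell(\mathbf U,z)=\min_{\mathbf w\in\mathcal W,\ \mathbf s\in\mathbb R^n}q(\mathbf U;\mathbf w,\mathbf s,z).\tag{1}$$

Here $\|\cdot\|$ is the Euclidean or Frobenius norm. The weight $c(\mathbf P)\in[0,1]$ is arbitrary, so it may be $1$ or the weight $\operatorname{tr}(\mathbf P)/n$ of [1]. The empirical and expected losses are

$$f_t(\mathbf U)=\frac1t\sum_{i=1}^t\ell(\mathbf U,z_i),\qquad f(\mathbf U)=\mathbb E\,\ell(\mathbf U,z).\tag{2}$$

At time $t$, the outlier rejection stage returns $(\mathbf w_t,\mathbf s_t)\in\mathcal W\times\mathbb R^n$ such that $q_t=q(\,\cdot\,;\mathbf w_t,\mathbf s_t,z_t)$ satisfies

$$q_t(\mathbf U_{t-1})\le\ell(\mathbf U_{t-1},z_t)+\varepsilon_t.\tag{3}$$

The analysis in [1] models this stage as exact, with $\varepsilon_t=0$ (see the identity before [1, (27)]). We allow any deterministic summable tolerances $\varepsilon_t\ge0$, and use nothing else about the ADMM solver.

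The subspace stage takes for $\mathbf U_t$ the minimizer over $\mathbb R^{n\times r}$ of the surrogate

$$g_t=\frac{G_t}{t},\qquad G_t(\mathbf U)=\alpha\|\mathbf U-\mathbf U_0\|^2+\sum_{i=1}^tq_i(\mathbf U).\tag{4}$$

If there are several minimizers, it takes the one nearest to $\mathbf U_{t-1}$, as the PETRELS recursion does [3, (27)]. The value $\alpha=0$ gives the surrogate written in [1], and $\alpha>0$ gives the usual initialization of the recursion. The forgetting factor is one, which is necessary (Section VII-C).

As in [1], we assume the following.

**(A-1)** The $z_t$ are bounded and i.i.d., and $z_t$ is independent of the history $\mathcal F_{t-1}$ of the data and the algorithm.

**(A-2)** The coefficient set $\mathcal W$ is compact, and the iterates stay in a fixed compact set $\mathcal U$.

Let $L=\max_{\mathbf w\in\mathcal W}\|\mathbf w\|^2$. Taking $\mathbf s=\mathbf 0$ in (1) shows that both sides of (3) are at most a constant $B$.

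### B. Results

**Theorem 1.** *Under (A-1) and (A-2), the following hold almost surely.*

*(i) The sequences $f(\mathbf U_t)$, $f_t(\mathbf U_t)$ and $g_t(\mathbf U_t)$ converge to the same finite limit.*

*(ii) Every limit point $\mathbf U_*$ of $\{\mathbf U_t\}$ satisfies*

$$f(\mathbf V)\le f(\mathbf U_*)+L\|\mathbf V-\mathbf U_*\|^2\qquad\text{for all }\mathbf V\in\mathbb R^{n\times r}.\tag{5}$$

*It is therefore stationary: $\nabla f(\mathbf U_*)=\mathbf 0$ if $f$ is differentiable there, and in every case $\mathbf 0$ belongs to the Clarke subdifferential $\partial f(\mathbf U_*)$. The distance from $\mathbf U_t$ to the set of stationary points of $f$ tends to zero.*

Convergence has here the same meaning as in [2, Proposition 3]. The argument of [1] does not establish a unique limit matrix, and we do not claim one.

One may also let $\mathbf w$ range over $\mathbb R^r$ and assume that the $\mathbf w_t$ and the minimizers for $\mathbf U\in\mathcal U$ are bounded. Restricting $\mathbf w$ to a large ball then preserves the loss on $\mathcal U$ and can only raise it elsewhere, so (i) and (5) carry over.

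Part (i) is the combination of two lemmas.

**Lemma 1.** *Almost surely, $f(\mathbf U_t)$ has a finite limit $f_\infty$.*

**Lemma 2.** *Almost surely, $f_t(\mathbf U_t)\to f_\infty$ and $g_t(\mathbf U_t)\to f_\infty$.*

The closing inequality [1, (34)] rests on a further premise, that the inner minimizers are Lipschitz in $\mathbf U$. We recover it under that premise. Section VII-C shows that it can fail otherwise.

**Corollary 1.** *Suppose also that, on a bounded open set $\mathcal O\supset\mathcal U$, the minimizers in (1) have a bounded measurable selection that is Lipschitz in $\mathbf U$, uniformly in $z$. Then $f$ is differentiable on $\mathcal O$, and there is a constant $L'$ such that, almost surely, $\nabla f(\mathbf U_t)\to\mathbf 0$ and*

$$f_t(\mathbf U_t)\le f_t(\mathbf V)+L'\|\mathbf V-\mathbf U_t\|^2+o(1)\qquad\text{uniformly in }\mathbf V\in\mathcal U.\tag{6}$$

## II. Proof of Lemma 1

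We begin from the observation of Chi et al. [3, Section III-C] that the update is a second-order stochastic gradient step. Using the monotonicity of the inverse Hessian is classical for recursive least squares [4]. Replacing a gain by its predecessor at a telescoping cost is a device from the analysis of adaptive gradient methods [5], [6].

Identify $\mathbb R^{n\times r}$ with $\mathbb R^{nr}$. Let $\mathbf M_t$ be the matrix of the linear map $\mathbf V\mapsto\sqrt{c(\mathbf P_t)}\,\mathbf P_t\mathbf V\mathbf w_t$, and set

$$\mathbf e_t=\sqrt{c(\mathbf P_t)}\,\mathbf P_t(\mathbf U_{t-1}\mathbf w_t+\mathbf s_t-\mathbf x_t),\qquad \mathbf d_t=\mathbf M_t^\top\mathbf e_t,\qquad \mathbf H_t=\alpha\mathbf I+\sum_{i=1}^t\mathbf M_i^\top\mathbf M_i.$$

Then $\|\mathbf M_t\|_{\rm op}^2\le L$, $\|\mathbf e_t\|^2\le B$ and $\|\mathbf d_t\|^2\le LB$. Since $q_t$ and $G_t$ are quadratic and $\mathbf U_t$ minimizes $G_t$,

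$$q_t(\mathbf V)=q_t(\mathbf U_{t-1})+2\langle\mathbf d_t,\mathbf V-\mathbf U_{t-1}\rangle+\|\mathbf M_t(\mathbf V-\mathbf U_{t-1})\|^2,\tag{7}$$

$$G_t(\mathbf V)=G_t(\mathbf U_t)+\langle\mathbf V-\mathbf U_t,\mathbf H_t(\mathbf V-\mathbf U_t)\rangle.\tag{8}$$

In particular, $G_t=G_{t-1}+q_t$ has gradient $2\mathbf d_t$ at $\mathbf U_{t-1}$. With $\dagger$ denoting the pseudo-inverse, this gives

$$\mathbf U_t-\mathbf U_{t-1}=-\mathbf H_t^\dagger\mathbf d_t.\tag{9}$$

In Stages I and II we take $\alpha>0$ and write $\mathbf K_t=\mathbf H_t^{-1}$.

*Stage I: Bound the step by the decrease of $\operatorname{tr}\mathbf K_t$.*

Let $\mathbf D_t=\mathbf K_{t-1}-\mathbf K_t$ and $\delta_t=\operatorname{tr}\mathbf D_t$. Substituting $\mathbf M_t^\top\mathbf M_t=\mathbf H_t-\mathbf H_{t-1}$ and multiplying out verifies the identity

$$\mathbf D_t=\mathbf K_t\mathbf M_t^\top\mathbf M_t\mathbf K_t+\mathbf D_t\mathbf H_{t-1}\mathbf D_t.\tag{10}$$

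Both terms on the right are positive semidefinite, and the first has trace $\|\mathbf K_t\mathbf M_t^\top\|^2$. Hence

$$\|\mathbf D_t\|_{\rm op}\le\delta_t,\qquad \|\mathbf U_t-\mathbf U_{t-1}\|^2=\|\mathbf K_t\mathbf M_t^\top\mathbf e_t\|^2\le B\delta_t.\tag{11}$$

*Stage II: Form the supermartingale.*

Let $\bar{\mathbf d}_t=\mathbb E[\mathbf d_t\mid\mathcal F_{t-1}]$. For fixed $\mathbf V$, take conditional expectations in $\ell(\mathbf V,z_t)\le q_t(\mathbf V)$. By (3) and (7),

$$f(\mathbf V)\le f(\mathbf U_{t-1})+\varepsilon_t+2\langle\bar{\mathbf d}_t,\mathbf V-\mathbf U_{t-1}\rangle+L\|\mathbf V-\mathbf U_{t-1}\|^2.\tag{12}$$

Almost surely this holds for all rational $\mathbf V$, and then for all $\mathbf V$ because $f$ is continuous (Proposition 3). We may therefore insert $\mathbf V=\mathbf U_t$. Since $\mathbf U_t-\mathbf U_{t-1}=-\mathbf K_{t-1}\mathbf d_t+\mathbf D_t\mathbf d_t$, the bounds (11) give

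$$f(\mathbf U_t)\le f(\mathbf U_{t-1})+\varepsilon_t-2\langle\bar{\mathbf d}_t,\mathbf K_{t-1}\mathbf d_t\rangle+3LB\,\delta_t.$$

The inner product has conditional mean $\langle\bar{\mathbf d}_t,\mathbf K_{t-1}\bar{\mathbf d}_t\rangle\ge0$. Thus

$$Y_t=f(\mathbf U_t)+3LB\operatorname{tr}\mathbf K_t+\sum_{i>t}\varepsilon_i\tag{13}$$

is a bounded nonnegative supermartingale, and it converges almost surely (Proposition 1). Its last two terms are nonnegative and nonincreasing, so $f(\mathbf U_t)$ converges too.

*Stage III: Include $\alpha=0$.*

Fix $k\ge1$. Let $\boldsymbol\Pi$ be the orthogonal projector onto $\ker\mathbf H_k$, and let $\tau_k$ be the first $t>k$ with $\ker\mathbf H_t\ne\ker\mathbf H_k$. For $t\ge k$, put $\mathbf K_t=(\mathbf H_t+\boldsymbol\Pi)^{-1}$ and $\tilde{\mathbf U}_t=\mathbf U_{t-1}-\mathbf K_t\mathbf d_t$. Since $\mathbf d_t$ lies in the range of $\mathbf H_t$, we have $\tilde{\mathbf U}_t=\mathbf U_t$ for $k\le t<\tau_k$.

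Stages I and II therefore apply for $k<t\le\tau_k$, with $\mathbf H_t+\boldsymbol\Pi$ and $\tilde{\mathbf U}_t$ in place of $\mathbf H_t$ and $\mathbf U_t$. On each event $\{\operatorname{tr}\mathbf K_k\le j\}\in\mathcal F_k$, the process (13) stopped at $\tau_k$ is a nonnegative supermartingale. So $f(\mathbf U_t)$ converges almost surely on $\{\tau_k=\infty\}$. The kernels can shrink only finitely often, so these events cover the probability space. ∎

## III. Proof of Lemma 2

We sum the one-step comparison used in [2] and in [1, (27)], namely

$$G_t(\mathbf U_t)\le G_t(\mathbf U_{t-1})=G_{t-1}(\mathbf U_{t-1})+q_t(\mathbf U_{t-1}).$$

Together with $G_0(\mathbf U_0)=0$, (3) and $f_t\le g_t$, this yields

$$f_t(\mathbf U_t)\le g_t(\mathbf U_t)\le\frac1t\sum_{i=1}^t\big(\ell(\mathbf U_{i-1},z_i)+\varepsilon_i\big).\tag{14}$$

The left side tends to $f_\infty$ by Lemma 1 and Proposition 3. On the right, the terms $\ell(\mathbf U_{i-1},z_i)-f(\mathbf U_{i-1})$ are bounded martingale differences, so their averages tend to zero (Proposition 2). Since $f(\mathbf U_{i-1})+\varepsilon_i\to f_\infty$, the right side also tends to $f_\infty$. ∎

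## IV. Proof of Theorem 1

Only (ii) remains. By (8) and $\mathbf H_t\preceq(\alpha+Lt)\mathbf I$, every $\mathbf V$ satisfies

$$f_t(\mathbf V)\le g_t(\mathbf V)\le g_t(\mathbf U_t)+(L+\alpha/t)\|\mathbf V-\mathbf U_t\|^2.\tag{15}$$

Let $t\to\infty$ along a subsequence with $\mathbf U_t\to\mathbf U_*$. Then $f_t(\mathbf V)\to f(\mathbf V)$ and $g_t(\mathbf U_t)\to f_\infty=f(\mathbf U_*)$, which proves (5).

For any direction $\mathbf Z$ and any $h>0$, (5) gives

$$\frac{f(\mathbf U_*)-f(\mathbf U_*-h\mathbf Z)}{h}\ge-Lh\|\mathbf Z\|^2.$$

Letting $h\downarrow0$ shows that every Clarke directional derivative at $\mathbf U_*$ is nonnegative, that is, $\mathbf 0\in\partial f(\mathbf U_*)$. If $f$ is differentiable at $\mathbf U_*$, the same limit gives $\langle\nabla f(\mathbf U_*),\mathbf Z\rangle\ge0$ for all $\mathbf Z$, so the gradient vanishes. The statement about distance follows from the compactness of $\mathcal U$. ∎

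## V. Proof of Corollary 1

Let $(\mathbf w^*,\mathbf s^*)$ be the given selection. Products of bounded Lipschitz maps are Lipschitz, so

$$\boldsymbol\Gamma(\mathbf U)=2\,\mathbb E\big[c(\mathbf P)\,\mathbf P(\mathbf U\mathbf w^*+\mathbf s^*-\mathbf x)\mathbf w^{*\top}\big]$$

is Lipschitz on $\mathcal O$, with some constant $L_1$. For $\mathbf U,\mathbf V\in\mathcal O$ we have

$$-(L+L_1)\|\mathbf V-\mathbf U\|^2\le f(\mathbf V)-f(\mathbf U)-\langle\boldsymbol\Gamma(\mathbf U),\mathbf V-\mathbf U\rangle\le L\|\mathbf V-\mathbf U\|^2.\tag{16}$$

The upper bound is obtained exactly as (12), and the lower bound follows from it by exchanging $\mathbf U$ and $\mathbf V$. Thus $\nabla f=\boldsymbol\Gamma$ on $\mathcal O$. This continuous map vanishes at every limit point, so $\boldsymbol\Gamma(\mathbf U_t)\to\mathbf 0$. The lower bound at $\mathbf U=\mathbf U_t$ and Proposition 3 now give (6), with $L'=L+L_1$. ∎

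## VI. Technical Propositions

The first two propositions are textbook facts [7].

**Proposition 1.** *(Doob): A nonnegative supermartingale converges almost surely to a finite limit.*

**Proposition 2.** *(Strong Law): If $\xi_i$ are uniformly bounded martingale differences, then $t^{-1}\sum_{i\le t}\xi_i\to0$ almost surely.*

**Proposition 3.** *(Uniform Convergence): The functions $f_t$ and $f$ have a common Lipschitz constant. Almost surely, $f_t\to f$ uniformly on every compact set.*

*Proof.* If $(\mathbf w,\mathbf s)$ is optimal in (1) at $\mathbf U$, then $(\mathbf w,\mathbf s+(\mathbf U-\mathbf V)\mathbf w)$ has the same residual at $\mathbf V$. Therefore

$$\ell(\mathbf V,z)-\ell(\mathbf U,z)\le\rho\|(\mathbf U-\mathbf V)\mathbf w\|_1\le\rho\sqrt{nL}\,\|\mathbf U-\mathbf V\|.$$

By Proposition 2, almost surely $f_t\to f$ at every rational matrix. Finite rational nets and the common Lipschitz constant make the convergence uniform on compact sets. ∎

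## VII. Additional Results

Nothing in this section is used in the proof of Theorem 1.

### A. Comparison with Earlier Proofs

The closest arguments are those of [2], its adaptation to robust PCA [8], and its general forms [9], [10]. The work [11] extends this line to weakly convex and multi-convex surrogates by regularizing the update. The table lists the steps of this route, as found in [1], [2] and [9], and what replaces each.

| Earlier step | Replacement |
|---|---|
| Uniform strong convexity, to obtain $O(1/t)$ increments | Identity (10) |
| An empirical process bound of order $t^{-1/2}$ | The strong law, without a rate |
| The quasi-martingale theorem for $g_t(\mathbf U_t)$ | The explicit supermartingale (13) |
| Weighted summability of the gap, a bound on its increments, and a lemma on series | The squeeze (14) |
| Differentiability of the gap $g_t-f_t$ | Inequality (15) |

The other known route [3] appeals to the theory of second-order stochastic gradient descent, as in [12]. That theory requires a smooth loss and eigenvalue bounds on $t\mathbf K_t$, and neither is needed here. Our savings come from the least-squares structure of the update, whereas [9]–[11] cover more general surrogates.

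### B. Constrained Updates

The update in [1] is unconstrained, and [1, (35)] uses $\nabla g_t(\mathbf U_t)=\mathbf 0$. Suppose instead, as in [2], that $g_t$ is minimized over a compact convex set $\mathcal U\ni\mathbf U_0$, and that almost surely $\mathbf H_t\succeq mt\mathbf I$ for some $m>0$ and all large $t$. Lemma 1 then has the following proof.

Put $a_t=t^{-1}\sum_{i=0}^{t-1}f(\mathbf U_i)$. By Azuma's inequality and the Borel–Cantelli lemma, the averages in Proposition 2 are almost surely $O(t^{-1/3})$. Apply this to the right side of (14), which remains valid, and to each of the bounded coefficients of the quadratics $q_i$. Since $\mathbb E[q_i(\mathbf V)\mid\mathcal F_{i-1}]\ge f(\mathbf V)$ for all $\mathbf V$, we get

$$f(\mathbf U_t)\le g_t(\mathbf U_t)+O(t^{-1/3})\le a_t+O(t^{-1/3}).$$

Hence $a_{t+1}-a_t=(f(\mathbf U_t)-a_t)/(t+1)\le O(t^{-4/3})$, and the nonnegative sequence $a_t$ converges. For large $t$, the optimality of $\mathbf U_t$ and $\mathbf U_{t-1}$ gives

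$$mt\|\mathbf U_t-\mathbf U_{t-1}\|^2\le G_t(\mathbf U_{t-1})-G_t(\mathbf U_t)\le q_t(\mathbf U_{t-1})-q_t(\mathbf U_t)\le2\sqrt{LB}\,\|\mathbf U_t-\mathbf U_{t-1}\|.$$

So $f(\mathbf U_t)$ has increments $O(1/t)$ and convergent arithmetic means. Hardy's Tauberian theorem [13] states that every such sequence converges.

Lemma 2 is unchanged. Inequality (15) gains the term $\langle\nabla g_t(\mathbf U_t),\mathbf V-\mathbf U_t\rangle$, which is nonnegative for $\mathbf V\in\mathcal U$. Along a further subsequence these bounded gradients have a limit $\boldsymbol\Gamma$. The argument of Section IV gives $\boldsymbol\Gamma\in\partial f(\mathbf U_*)$, with $\boldsymbol\Gamma=\nabla f(\mathbf U_*)$ when the gradient exists. Moreover $\langle\boldsymbol\Gamma,\mathbf V-\mathbf U_*\rangle\ge0$ on $\mathcal U$, so $\mathbf U_*$ is stationary for the constrained problem.

### C. Two Counterexamples

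*Forgetting.* With weights $\lambda^{t-i}$ and $\lambda<1$, the functions $f_t$ and $g_t$ are $O(1/t)$ on $\mathcal U$. Their convergence is then trivial, but stationarity for $f$ can fail. Take $n=r=1$, $\mathbf P=1$, $c=1$, $\mathcal W=\{1\}$, $\rho=4$, $\alpha=0$, $U_0=0$, and fair signs $x_t=\pm1$. Then $s_t=0$, and the convex function $f$ equals $1+U^2$ on $[-1,1]$. The update is $U_t-U_{t-1}=\gamma_t(x_t-U_{t-1})$ with $1-\lambda\le\gamma_t\le1$. Thus $U_t$ cannot tend to the only stationary point, $0$.

*Regularity.* Take $n=2$, $r=1$, $\mathbf P=\mathbf I$, $c=1$, $\mathcal W=[-1,1]$, $\rho=2$ and $\mathbf x_t\equiv(3,-3)^\top$. For $\mathbf U=(a,b)^\top$ with $|a|,|b|\le2$, minimizing over $\mathbf s$ and then $w$ gives

$$f_t(\mathbf U)=f(\mathbf U)=10-2|a-b|.$$

At $\mathbf U_0=(\tfrac12,\tfrac12)^\top$ the choice $w_t=0$ is optimal, and it gives $\mathbf U_t\equiv\mathbf U_0$. The function $f$ is not differentiable there, and (6) fails. So Corollary 1 needs a premise beyond boundedness, although Theorem 1 does not.
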